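# On the breakdown of flows for the nonlinear matrix equations $X\pm A^{H}f(X)^{-1}A=Q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed-point and doubling iterations for $X\pm A^Hf(X)^{-1}A=Q$, where $f$ is a positive ring automorphism of period two, obey a group-like law in the iteration index. They can be interpolated by flows in real time, but these flows may break down between the iterates. We determine the times at which breakdown can always be avoided. If $A$ is a nonsingular $n\times n$ matrix, $Q>0$, and a positive definite solution exists, then some flow has no breakdown at any real $t>n-1$, even in the critical case. For each non-integer $t\in(0,n-1)$ there is an equation all of whose flows break down at $t$. For the plus sign and linear $f$, the optimal bound is $(n-1)/2$. This smaller bound fails for conjugate-linear $f$ when $n$ is large and odd. The main tool also shows that every nonsingular $n\times n$ contraction has a logarithm $L$ with $\|e^{tL}\|\le1$ for all real $t\ge n-1$.

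**Keywords:** Nonlinear matrix equation, Group-like law, Structure-preserving flow, Matrix logarithm, Contraction, Critical exponent

**MSC:** 15A24, 15A16, 15A60, 65F45

## 1. Introduction

Our subject is the nonlinear matrix equation with the plus sign
$$X+A^Hf(X)^{-1}A=Q\tag{1.1a}$$
and its companion with the minus sign
$$X-A^Hf(X)^{-1}A=Q.\tag{1.1b}$$
As in Chiang [1], the operator $f$ on $\mathbb C^{n\times n}$ preserves sums, products and positive semidefiniteness, and $f\circ f$ is the identity. The main examples are $f(X)=X$ and $f(X)=\overline X$. **We assume throughout that $A$ is nonsingular, $Q>0$, and a positive definite solution exists.** The last condition is automatic for Eq. (1.1b).

Substituting either equation into itself gives the standard equation
$$X+(A^{(1)})^H(X-B^{(1)})^{-1}A^{(1)}=Q^{(1)},\tag{1.2}$$
where, with the upper signs for Eq. (1.1a),
$$A^{(1)}=f(A)f(Q)^{-1}A,\quad B^{(1)}=\pm f(A)f(Q)^{-1}f(A)^H,\quad Q^{(1)}=Q\mp A^Hf(Q)^{-1}A.$$
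Further substitutions produce triples $\mathbb X^{(k)}=(A^{(k)},B^{(k)},Q^{(k)})$. For positive integers $s,t$, they satisfy the *group-like law* [1, Proposition 2.1]
$$\begin{aligned}
A^{(s+t)}&=A^{(t)}(Q^{(t)}-B^{(s)})^{-1}A^{(s)},\\
B^{(s+t)}&=B^{(t)}+A^{(t)}(Q^{(t)}-B^{(s)})^{-1}(A^{(t)})^H,\\
Q^{(s+t)}&=Q^{(s)}-(A^{(s)})^H(Q^{(t)}-B^{(s)})^{-1}A^{(s)}.
\end{aligned}\tag{1.3}$$
The inverses exist because the maximal solution separates every $B^{(s)}$ from every $Q^{(t)}$. The law is motivated in [1] by the flow of a differential equation, and an iteration with half steps is also given there. This suggests a question: *for which real times can the law (1.3) and this separation be guaranteed?*

The closest earlier work concerns structure-preserving flows. For Eq. (1.1a) with $f(X)=X$, Kuo and Shieh [6] constructed a curve through the iterates. They characterized its existence at each $t\ge1$ and studied its monotonicity. Kuo, Lin and Shieh [5] constructed flows for general symplectic pairs and analyzed their asymptotics. Those flows exist outside a set of isolated blow-up times. To our knowledge, no bound on these times in terms of $n$ alone has been given.

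We show that the answer is the set
$$\mathbb W_n:=\{1,2,3,\dots\}\cup(n-1,\infty).$$
Every equation has a flow that satisfies the law and the separation on $\mathbb W_n$ (Theorem 3.2), and no other positive time can be added (Theorem 4.1). The flow depends on the choice of a matrix logarithm, and the principal logarithm does not suffice. We place the branch cut along a curve of steepest ascent of a determinant formed from the coefficients.

Sets like $\mathbb W_n$ are known for entrywise powers, by FitzGerald and Horn [2]. They also occur for ordinary powers of doubly nonnegative matrices [3] and of totally nonnegative matrices [9]. For positive spectra, our positivity theorem can be deduced from [2] (Remark 3.1). Complex spectra are treated here by a different argument.

We need the following facts.

**Lemma 1.1** ([1, Sections 2 and 3]). *Each of Eqs. (1.1) has a maximal positive definite solution $X_M$, with the following properties.*

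1. *$X_M$ solves (1.2), and $X_M>B^{(1)}$.*
2. *$T_1:=(X_M-B^{(1)})^{-1}A^{(1)}$ has spectral radius $\rho(T_1)\le1$.*
3. *$Q^{(k)}\to X_M$, and $B^{(k)}$ converges to a matrix $Y_M$.*

The case $\rho(T_1)=1$ is called *critical*. We write $\sigma(T)$ for the spectrum and $\|T\|$ for the spectral norm. A *contraction* is a matrix with $\|T\|\le1$. A logarithm of $T$ is *primary* if it comes from a branch of $\log z$ that is holomorphic near $\sigma(T)$.

Section 2 describes the flows, and Section 3 proves the main result. Section 4 establishes its sharpness and examines the plus sign. Section 5 treats the principal logarithm, and Section 6 concludes.

## 2. The flows generated by a Hamiltonian logarithm

This section is essentially the construction of [5, 6], in a form suited to our purpose. Let $\mathcal J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$. A matrix $\mathcal S$ is *symplectic* if $\mathcal S^H\mathcal J\mathcal S=\mathcal J$, and $\mathcal H$ is *Hamiltonian* if $\mathcal J\mathcal H$ is Hermitian. For any triple with $A$ nonsingular and $B,Q$ Hermitian, put
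$$\mathcal S(A,B,Q):=\begin{bmatrix}I&0\\B&I\end{bmatrix}\begin{bmatrix}0&-A^{-H}\\A&0\end{bmatrix}\begin{bmatrix}I&0\\-Q&I\end{bmatrix}
=\begin{bmatrix}A^{-H}Q&-A^{-H}\\A+BA^{-H}Q&-BA^{-H}\end{bmatrix}.$$
This is a bijection onto the symplectic matrices with nonsingular $(1,2)$ block. Comparing blocks shows that
$$\mathcal S(\mathbb X^{(s+t)})=\mathcal S(\mathbb X^{(t)})\,\mathcal S(\mathbb X^{(s)})$$
holds if and only if $Q^{(t)}-B^{(s)}$ is nonsingular and (1.3) holds.

A *flow* of $\mathbb X^{(1)}$ is a group $e^{t\mathcal H}$, where $\mathcal H$ is Hamiltonian and $e^{\mathcal H}=\mathcal S(\mathbb X^{(1)})$. It *breaks down* at $t$ if the $(1,2)$ block of $e^{t\mathcal H}$ is singular. At every other time it defines a triple by $\mathcal S(\mathbb X^{(t)})=e^{t\mathcal H}$. These triples agree with the iterates at positive integers. They satisfy (1.3) whenever there is no breakdown at $s$, $t$ or $s+t$.

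**Remark 2.1.** On scalar matrices, $f$ is a field automorphism preserving $[0,\infty)$, so it is the identity or conjugation. The Skolem–Noether theorem and positivity then give $f(X)=UXU^H$ or $f(X)=U\overline XU^H$ with $U$ unitary. We call $f$ *linear* or *conjugate-linear* accordingly.

Replacing $A$ by $U^HA$ and $U$ by $I$ leaves Eqs. (1.1) unchanged. Since $f\circ f$ is the identity, it multiplies $A^{(1)}$ and $\mathcal S(\mathbb X^{(1)})$ by a constant of modulus one. This does not affect breakdown. Hence we may assume that $f(X)=X$ or $f(X)=\overline X$.

Call a triple $\mathbb X^{(1)}$ *admissible* if (1.2) has a Hermitian solution $X>B^{(1)}$ for which
$$\Delta:=(X-B^{(1)})^{-1},\qquad T:=\Delta A^{(1)}$$
satisfy $\rho(T)\le1$. By Lemma 1.1, the triples of Eqs. (1.1) are admissible with $X=X_M$.

**Lemma 2.1.** *Let $T$ be nonsingular with $\rho(T)\le1$, let $L$ be a primary logarithm of $T$, and write $T^t=e^{tL}$. Define*
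$$\Psi_t(Y):=\int_0^tT^sY(T^s)^H\,ds.$$
*Then $\Psi_1$ is invertible, and $\Phi_t:=\Psi_t\Psi_1^{-1}$ has the following properties.*

1. *$\Phi_k(Y)=\sum_{j=0}^{k-1}T^jY(T^j)^H$ for every positive integer $k$.*
2. *$\Phi_t(Y-TYT^H)=Y-T^tY(T^t)^H$.*
3. *If $L=V\operatorname{diag}(l_j)V^{-1}$ and $z_j=e^{l_j}$ satisfy $|z_j|<1$, then $\Phi_t(VYV^H)=V(K_t\circ Y)V^H$. Here $\circ$ is the entrywise product and*
$$K_t:=\left[\frac{1-e^{t(l_i+\bar l_j)}}{1-z_i\bar z_j}\right]_{i,j}.\tag{2.1}$$

**Proof.** Let $l_j$ be the eigenvalues of $L$ and $z_j=e^{l_j}$. The eigenvalues of $\Psi_1$ are $\int_0^1e^{s(l_i+\bar l_j)}ds$. Such a number vanishes only if $l_i+\bar l_j\in2\pi i\mathbb Z\setminus\{0\}$. This would give $z_i\bar z_j=1$, so $z_i=z_j$ would lie on the unit circle. Since $L$ is primary, we would get $l_i+\bar l_j=0$, a contradiction.

Part 1 follows by splitting the integral at the integers. Part 2 follows from $\Psi_t(LY+YL^H)=T^tY(T^t)^H-Y$. Part 3 is an entrywise integration. ∎

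**Proposition 2.1.** *Let $\mathbb X^{(1)}$ be admissible and let $L$ be a primary logarithm of $T$. Put $\Delta^{(t)}:=\Phi_t(\Delta)$.*

1. *There is a flow, called the flow of $L$, that breaks down exactly when $\Delta^{(t)}$ is singular. At all other times,*
$$A^{(t)}=(\Delta^{(t)})^{-1}T^t,\quad B^{(t)}=X-(\Delta^{(t)})^{-1},\quad Q^{(t)}=X+(T^t)^H(\Delta^{(t)})^{-1}T^t.\tag{2.2}$$
2. *If $T$ is similar to a single Jordan block and $\rho(T)<1$, then all flows of $\mathbb X^{(1)}$ have the same breakdown times.*

**Proof.**

1. Let $\mathcal U=\begin{bmatrix}I&0\\X&I\end{bmatrix}$ and $G=\Psi_1^{-1}(\Delta)$. The matrix $\mathcal U$ is symplectic and $G$ is Hermitian. Hence
$$\mathcal H:=\mathcal U\begin{bmatrix}L&-G\\0&-L^H\end{bmatrix}\mathcal U^{-1}$$
is Hamiltonian, and
$$e^{t\mathcal H}=\mathcal U\begin{bmatrix}T^t&-\Delta^{(t)}(T^t)^{-H}\\0&(T^t)^{-H}\end{bmatrix}\mathcal U^{-1}.$$
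Conjugation by $\mathcal U$ does not change the $(1,2)$ block. Moreover, $\mathcal U^{-1}\mathcal S(A,B,Q)\mathcal U=\mathcal S(A,B-X,Q-X)$. Inserting (2.2) gives $\mathcal S(\mathbb X^{(t)})=e^{t\mathcal H}$. At $t=1$, formula (2.2) returns the given triple by (1.2).

2. The matrix $\mathcal S(\mathbb X^{(1)})$ has two distinct eigenvalues, each with one Jordan block. All its logarithms are therefore primary. They have the form $\mathcal H+2\pi i(k_1\Pi_1+k_2\Pi_2)$, with spectral projections $\Pi_1,\Pi_2$ and integers $k_1,k_2$. The spectrum of a Hamiltonian matrix is invariant under $\lambda\mapsto-\bar\lambda$, which forces $k_1=k_2$. Thus two flows differ by a scalar factor $e^{2\pi ikt}$. ∎

## 3. The positivity analysis of the flow

We look for a logarithm for which $\Phi_t$ preserves positivity. Let
$$\chi(z)=\prod_{j=1}^N(z-z_j),\qquad 0<|z_j|\le1,$$
and define
$$R(z):=\prod_{j=1}^N(z-z_j)(z^{-1}-\bar z_j),\qquad M:=\max_{|z|=1}R(z).$$
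Note that $R(1/\bar z)=\overline{R(z)}$, and that $R=|\chi|^2$ on the unit circle. An *ascent cut* for $\chi$ is a continuous curve $\zeta:[M,\infty)\to\mathbb C\setminus\{0\}$ such that
$$R(\zeta(\lambda))=\lambda,\qquad|\zeta(M)|=1,\qquad|\zeta(\lambda)|<1\ \text{ for }\lambda>M.$$

**Lemma 3.1.** *An ascent cut exists. Every ascent cut is injective, is locally absolutely continuous, and avoids the points $z_j$. For large $\lambda$, $|\zeta(\lambda)|$ decreases strictly to $0$.*

**Proof.** The polynomial $z^N(R(z)-\lambda)$ has degree $2N$. Its leading and constant coefficients are nonzero and do not depend on $\lambda$. Its roots can be labelled continuously in the real parameter $\lambda$ [4, Theorem II.5.2]. Choose a root that starts, at $\lambda=M$, on the unit circle. For $\lambda>M$ it never meets the circle. If it lies outside, replace it by its reflection $1/\bar\zeta$. This gives an ascent cut.

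The identity $R(\zeta(\lambda))=\lambda>0$ shows that every ascent cut is injective and avoids the $z_j$. As a continuous branch of an algebraic function, $\zeta$ has a convergent Puiseux expansion on each side of every parameter value. Hence it is locally absolutely continuous. The only pole of $R$ in the disc is the origin, and it has order $N$. So for large $\lambda$, $\zeta$ is a convergent power series in $\lambda^{-1/N}$ with leading term $c\lambda^{-1/N}$, $c\neq0$. This proves the last assertion. ∎

Remove from $\mathbb C$ the cut, the origin and the ray $\{r\zeta(M):r\ge1\}$. What remains is a simply connected domain containing every $z_j$. We call a branch of $\log z$ on this domain an *ascent logarithm* for $\chi$.

The next inequality is the central step. It uses both $R\le M$ on the circle and the fact that $R$ is real and increasing along the cut.

**Lemma 3.2.** *Suppose that the $z_j$ are distinct and $|z_j|<1$. Let $l_j=\log z_j$ for an ascent logarithm. Then, for every polynomial $h$ and every $\delta\ge0$,*
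$$\left|\sum_{j=1}^N\frac{e^{\delta l_j}h(z_j)}{z_jR'(z_j)}\right|\le\frac1{2\pi}\int_0^{2\pi}\frac{|h(e^{i\theta})|}{R(e^{i\theta})}\,d\theta.\tag{3.1}$$

**Proof.** Let $w(\lambda)$ be a continuous logarithm of $\zeta(\lambda)$, and put $w_0=w(M)\in i\mathbb R$. The curves $w$ and $w+2\pi i$ are disjoint. The exponential maps the part $\Sigma$ of the left half-plane between them bijectively onto the cut disc. Adding one multiple of $2\pi i$ to all $l_j$ does not change the left side of (3.1), so we may assume $l_j\in\Sigma$.

Put
$$F(v)=e^{\delta v}h(e^v),\qquad J(v)=\frac1{2\pi i}\int_v^{v+2\pi i}F(\xi)\,d\xi.$$
The means of $|h|$ over circles increase with the radius. Therefore
$$|J(v)|\le\frac1{2\pi}\int_0^{2\pi}|h(e^{i\theta})|\,d\theta\qquad(\operatorname{Re}v\le0).\tag{3.2}$$

The sum $S$ in (3.1) is the sum of the residues of $F(v)/R(e^v)$ in $\Sigma$. Truncate $\Sigma$ by the segment from $w(\Lambda)$ to $w(\Lambda)+2\pi i$. For large $\Lambda$, Lemma 3.1 shows that the boundary is a rectifiable Jordan curve. The truncating segment contributes $O(|\zeta(\Lambda)|^N)$ to the contour integral.

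On both curved sides we have $R(e^v)=\lambda$. Also, $J'(v)=(F(v+2\pi i)-F(v))/(2\pi i)$. Letting $\Lambda\to\infty$, we obtain
$$S=\frac1{2\pi i}\int_{w_0}^{w_0+2\pi i}\frac{F(v)}{R(e^v)}\,dv+\int_M^\infty\frac1\lambda\,\frac{d}{d\lambda}J(w(\lambda))\,d\lambda.$$
Integration by parts turns this into
$$S=\frac1{2\pi i}\int_{w_0}^{w_0+2\pi i}F(v)\left(\frac1{R(e^v)}-\frac1M\right)dv+\int_M^\infty J(w(\lambda))\,\frac{d\lambda}{\lambda^2}.$$
In the first integral, the factor in parentheses is nonnegative and $|F(v)|=|h(e^v)|$. Hence (3.2) gives
$$|S|\le\frac1{2\pi}\int_0^{2\pi}|h|\left(\frac1R-\frac1M\right)d\theta+\frac1M\cdot\frac1{2\pi}\int_0^{2\pi}|h|\,d\theta,$$
which is (3.1). ∎

To pass from (3.1) to positivity we use the duality familiar from Nevanlinna–Pick interpolation [8]. We write it out for polynomials.

**Theorem 3.1.** *Let $T$ be nonsingular with $\rho(T)\le1$. Let $\chi$ be a monic multiple of its characteristic polynomial, of degree $N$, with all zeros in $0<|z|\le1$. Let $L=\log T$ for an ascent logarithm for $\chi$. Then, for every $t>0$ with $t\ge N-1$,*
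$$Y\ge0\ \Rightarrow\ \Phi_t(Y)\ge0,\qquad Y>0\ \Rightarrow\ \Phi_t(Y)>0.$$

**Proof.** We proceed in three steps.

1. Suppose first that the $z_j$ are distinct and $|z_j|<1$. For polynomials put
$$\|p\|_R^2=\frac1{2\pi}\int_0^{2\pi}\frac{|p(e^{i\theta})|^2}{R(e^{i\theta})}\,d\theta.$$
Given $c\in\mathbb C^N$, define the polynomials
$$p(z)=\sum_j\frac{c_j\chi(z)}{z-z_j},\qquad u(z)=\sum_j\frac{e^{tl_j}c_j\chi(z)}{z-z_j},\qquad q(z)=z^{N-1}\overline{u(1/\bar z)}.$$
Expanding $(z-z_j)^{-1}$ in powers of $z^{-1}$ gives
$$\|p\|_R^2-\|u\|_R^2=\sum_{i,j}c_i\bar c_j\,\frac{1-e^{t(l_i+\bar l_j)}}{1-z_i\bar z_j}.\tag{3.3}$$
The zeros of the polynomial $z^NR(z)$ in the disc are exactly the $z_j$. Since $u(z_j)=e^{tl_j}p(z_j)$, we have
$$\|u\|_R^2=\frac1{2\pi i}\oint_{|z|=1}\frac{u(z)q(z)}{z^NR(z)}\,dz=\sum_j\frac{e^{(t-N+1)l_j}p(z_j)q(z_j)}{z_jR'(z_j)}.$$
Apply Lemma 3.2 with $h=pq$ and $\delta=t-N+1$. Since $|q|=|u|$ on the circle, the Cauchy–Schwarz inequality yields $\|u\|_R^2\le\|p\|_R\|u\|_R$. Thus (3.3) is nonnegative. The matrix (2.1) is a principal submatrix of the matrix of this form, so $K_t\ge0$. Lemma 2.1(3) and the Schur product theorem give the first implication.

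2. In general, consider $R+\varepsilon$ with $\varepsilon>0$. It is positive on the unit circle, and its zeros are symmetric under $z\mapsto1/\bar z$. So it has $N$ zeros $z_j(\varepsilon)$ in the punctured open disc. They can be numbered so that $z_j(\varepsilon)\to z_j$ as $\varepsilon\to0$. They are distinct unless $-\varepsilon$ is one of the finitely many critical values of $R$.

   The function $R+\varepsilon$ is a positive multiple of the function built in the same way as $R$ from the $z_j(\varepsilon)$. Consequently the *same* curve, reparametrized, is an ascent cut for these points, and the same branch of the logarithm applies.

   In a triangular form of $T$, replace each diagonal entry by the corresponding $z_j(\varepsilon)$. Step 1 applies to the resulting matrix $T_\varepsilon$, and $\log T_\varepsilon\to L$. Since $\Psi_1$ is invertible, the associated maps converge to $\Phi_t$. The first implication follows.

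3. If $Y>0$, then $Y\ge\eta\Psi_1(I)$ for some $\eta>0$. Hence $\Phi_t(Y)\ge\eta\Psi_t(I)>0$. ∎

**Corollary 3.1.** *Every nonsingular contraction $T\in\mathbb C^{n\times n}$ has a primary logarithm $L$ such that $\|e^{tL}\|\le1$ for all real $t\ge n-1$.*

**Proof.** Take for $\chi$ the characteristic polynomial. By Lemma 2.1(2) and Theorem 3.1, $I-T^t(T^t)^H=\Phi_t(I-TT^H)\ge0$. ∎

We can now answer the question of Section 1.

**Theorem 3.2.** *Let $\mathbb X^{(1)}$ be admissible, and let $L=\log T$ for an ascent logarithm for the characteristic polynomial of $T$. The flow of $L$ has the following properties.*

1. *It does not break down at any $t\in\mathbb W_n$.*
2. *For all $s,t\in\mathbb W_n$, the law (1.3) holds, and*
$$B^{(t)}<B^{(s+t)}<X<Q^{(s+t)}<Q^{(t)}.$$
3. *For Eqs. (1.1), with $X=X_M$, and all real $t\ge n+1$,*
$$B^{(\lfloor t\rfloor-n)}<B^{(t)}<B^{(\lceil t\rceil+n)},\qquad Q^{(\lceil t\rceil+n)}<Q^{(t)}<Q^{(\lfloor t\rfloor-n)}.$$
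*In particular, $Q^{(t)}\to X_M$ and $B^{(t)}\to Y_M$ as $t\to\infty$ through real values, also in the critical case.*

**Proof.**

1. We have $\Delta^{(t)}>0$, by Lemma 2.1(1) for integers and by Theorem 3.1 for $t>n-1$. Now apply Proposition 2.1.

2. The set $\mathbb W_n$ is closed under addition, so (1.3) holds. Formula (2.2) gives $B^{(s)}<X<Q^{(t)}$. Since $A^{(s)}$ and $A^{(t)}$ are nonsingular, (1.3) gives $B^{(s+t)}>B^{(t)}$ and $Q^{(s+t)}<Q^{(s)}$. The roles of $s$ and $t$ can be exchanged.

3. The numbers $t-(\lfloor t\rfloor-n)$ and $(\lceil t\rceil+n)-t$ belong to $\mathbb W_n$. Use part 2 and Lemma 1.1(3). ∎

**Remark 3.1.**

1. The cut can be found without solving the equation. Indeed,
$$\psi(z):=Q^{(1)}-B^{(1)}-z^{-1}A^{(1)}-z(A^{(1)})^H=(I-zT^H)\Delta^{-1}(I-z^{-1}T).$$
So $R$ is a positive multiple of $\det\psi$. The cut starts at a maximum of $\det\psi$ on the unit circle and follows a curve of steepest ascent to the origin.

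2. For positive $z_j$ and real $l_j$, the entries of $K_t$ are $t\int_0^1(s+(1-s)z_iz_j)^{t-1}ds$. FitzGerald and Horn [2] proved that entrywise powers with exponent at least $n-2$ preserve the positive semidefinite $n\times n$ matrices with positive entries. This gives $K_t\ge0$ for $t\ge n-1$ in that special case.

## 4. The sharpness of the bound

We first explain how to build equations with prescribed $T$ and $\Delta$.

**Lemma 4.1.** *Let $X>0$, let $C$ be nonsingular, and suppose that $X^{-1}\pm f(CX^{-1}C^H)>0$. Put*
$$A=f(X)C,\qquad Q=X\pm C^Hf(X)C.$$
*Then $Q>0$, $X$ solves the corresponding Eq. (1.1) and Eq. (1.2), and*
$$\Delta=X^{-1}\pm f(CX^{-1}C^H),\qquad T=f(C)C.$$

**Proof.** For the plus sign, $Q>0$ is clear. For the minus sign it follows by comparing the two Schur complements of $\begin{bmatrix}X&C^H\\C&f(X)^{-1}\end{bmatrix}$.

Eq. (1.1) holds by construction. We have $f(A)=Xf(C)$ and $f(Q)=f(X)\pm f(C)^HXf(C)$. Thus
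$$X-B^{(1)}=X\mp Xf(C)f(Q)^{-1}f(C)^HX.$$
The Sherman–Morrison–Woodbury formula gives the stated inverse $\Delta$, so the substitution leading to (1.2) is valid. Finally,
$$(X-B^{(1)})f(C)C=Xf(C)f(Q)^{-1}f(X)C=A^{(1)}.\qquad∎$$

Let $E$ be the nilpotent upper Jordan block of size $n$, let $e_n$ be the last coordinate vector, and put $L_a=E-aI$.

**Lemma 4.2.** *Let $t>0$ and $t\notin\mathbb W_n$. For $L=L_a$ with $a$ large, there are real positive definite matrices $D_0$ and $D$ such that $\Phi_t(D_0)$ has a negative eigenvalue and $\Phi_t(D)$ is singular.*

**Proof.** Let $k=\lceil t\rceil\le n-1$ and $p(\nu)=\nu(\nu-1)\cdots(\nu-k+1)$. The entries of $e^{\nu E}e_n$ are $\nu^j/j!$ for $0\le j<n$. So there is a real vector $y$ with $y^He^{\nu E}e_n=p(\nu)$.

Apply Lemma 2.1(2) to $Y=\sum_{j\ge0}T^je_ne_n^H(T^j)^H$, where $T=e^{L_a}$. This gives
$$y^H\Phi_t(e_ne_n^H)y=\sum_{j\ge k}p(j)^2e^{-2aj}-\sum_{j\ge0}p(t+j)^2e^{-2a(t+j)}.$$
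Since $t<k$ and $p(t)\ne0$, the right side is negative for large $a$. Take $D_0=e_ne_n^H+\varepsilon I$ with small $\varepsilon>0$.

The matrix $D_1=\Psi_1(I)$ is real and positive definite, and $\Phi_t(D_1)=\Psi_t(I)>0$. By continuity of the smallest eigenvalue, the segment from $D_0$ to $D_1$ contains a suitable $D$. ∎

### 4.1. The breakdown times of Eq. (1.1b)

**Theorem 4.1.** *Let $t>0$ and $t\notin\mathbb W_n$.*

1. *For every $f$ there is an equation (1.1b) of size $n$ all of whose flows break down at $t$.*
2. *There is a nonsingular $n\times n$ contraction such that $\|e^{tL}\|>1$ for each of its logarithms $L$.*

**Proof.** Take $a$, $D_0$ and $D$ from Lemma 4.2.

1. By Remark 2.1 we may assume that $f$ fixes real matrices. Put $C=e^{L_a/2}$ and $X^{-1}=\sum_{j\ge0}C^jD(C^j)^H$. Lemma 4.1 gives an equation with $\Delta=D$ and $T=e^{L_a}$. The flow of $L_a$ breaks down at $t$. By Proposition 2.1(2), so does every other flow.

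2. Let $T=e^{L_a}$ and $P=\sum_{j\ge0}T^jD_0(T^j)^H$. Then $P-TPT^H>0$, whereas $P-T^tP(T^t)^H=\Phi_t(D_0)$ has a negative eigenvalue. Hence $P^{-1/2}TP^{1/2}$ is a contraction and $P^{-1/2}T^tP^{1/2}$ is not. Since $T$ has one Jordan block, its logarithms differ by integer multiples of $2\pi iI$. ∎

### 4.2. The breakdown times of Eq. (1.1a)

For the plus sign and linear $f$, the half steps of [1, Section 5] are themselves of standard form, and this halves the bound. The conjugate equation behaves differently.

**Theorem 4.2.** *Consider Eq. (1.1a) of size $n$.*

1. *If $f$ is linear, some flow has no breakdown at any $t$ with $2t\in\mathbb W_n$.*
2. *For every $f$ and every $t>0$ with $2t\notin\mathbb W_n$, there is an equation all of whose flows break down at $t$.*
3. *If $f$ is conjugate-linear and $n$ is odd and sufficiently large, there is an equation all of whose flows break down at some $t>(n-1)/2$.*

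**Proof.** We use the reduction of Remark 2.1.

1. Put $C=X_M^{-1}A$. Lemma 4.1 gives $T_1=C^2$, so $\rho(C)\le1$. Thus $(A,0,Q)$ is admissible. Let $e^{t\mathcal H}$ be its flow from Theorem 3.2. Since $\mathcal S(A,0,Q)^2=\mathcal S(\mathbb X^{(1)})$, the group $e^{2t\mathcal H}$ is the required flow.

2. Apply Lemma 4.2 at time $2t$, and take $C=e^{L_a}$ and $X=D^{-1}$ in Lemma 4.1. The data are real, so $\mathbb X^{(1)}$ is the same for both choices of $f$. For the triple $(A,0,Q)$, the flow of $L_a$ breaks down at $2t$. Doubling its generator gives a flow of $\mathbb X^{(1)}$ that breaks down at $t$. Proposition 2.1(2) applies because $T=e^{2L_a}$.

3. Let $n=2k+1\ge7$. We construct a quadratic form that vanishes at $t=k$ and has negative derivative there.

   *Two polynomials.* Put $h(\phi)=\cos\phi\cos2\phi$. By the Fejér–Riesz theorem there is a real cubic $b$, with $b(0)\ne0$, such that $|b(e^{-2i\phi})|^2=1-h(\phi)^2$. It does not depend on $n$. Put $g(\phi)=e^{in\phi}b(e^{-2i\phi})$.

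   The function $\operatorname{Im}g$ is a combination of the $\sin j\phi$, and $\operatorname{Re}g+ih$ is a combination of the $\cos j\phi$, with $j\le n$ odd. Hence there are polynomials $r_1,r_2$ of degree at most $k$ such that
$$\operatorname{Im}g=\cos^n\phi\,\tan\phi\;r_1(-\tan^2\phi),\qquad\operatorname{Re}g+ih=\cos^n\phi\;r_2(-\tan^2\phi).\tag{4.1}$$
   Let a bar on a polynomial conjugate its coefficients. The identity $|g|^2+h^2=1$ becomes
$$r_2(z)\bar r_2(z)-z\,r_1(z)\bar r_1(z)=(1-z)^n.\tag{4.2}$$
   Comparing coefficients of $e^{in\phi}$ in (4.1) gives $r_2(1)=2^{n-1}b(0)\neq0$. By (4.2), also $r_1(1)\ne0$.

   *The matrices.* Let $L=E$ and $T=e^E$, and define
$$V=r_2(T)r_1(T)^{-1},\qquad D=e_ne_n^H+Ve_ne_n^HV^H.$$
   Since $T$ is real and $(I-T)^n=0$, identity (4.2) gives $V\overline V=T$. The vector $e_n$ is cyclic for $T$. So there is a vector $y$ such that, for all $p$ holomorphic near $1$,
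$$y^Hp(T)e_n=\operatorname*{Res}_{z=1}\frac{p(z)r_1(z)}{(z-1)^n},\qquad y^Hp(T)Ve_n=\operatorname*{Res}_{z=1}\frac{p(z)r_2(z)}{(z-1)^n}.$$
   Put $\gamma(t)=y^H\Phi_t(D)y$. Both residues vanish for $p=z^j$ with $0\le j<k$, because the numerators have degree at most $n-2$. Thus $\gamma(k)=0$ by Lemma 2.1(1).

   *The derivative.* We have $\frac d{dt}\Phi_t(D)=T^t\Psi_1^{-1}(D)(T^t)^H$, and
$$\Psi_1^{-1}(D)=\int_0^\infty(sI+T)^{-1}D(I+sT^H)^{-1}ds.$$
   For diagonalizable matrices with positive spectrum, this is the scalar identity
$$\int_0^\infty\frac{ds}{(s+x)(1+sx')}=\frac{\log(xx')}{xx'-1}.$$
   It extends to our $T$ by continuity. Since the residues of a rational function of degree at most $-2$ sum to zero,
$$\operatorname*{Res}_{z=1}\frac{z^kr_j(z)}{(z+s)(z-1)^n}=\frac{(-s)^kr_j(-s)}{(1+s)^n}.$$
   Consequently
$$\gamma'(k)=\sum_{j=1}^2\int_0^\infty\frac{r_j(-s)\,\overline{r_j(-1/s)}}{(1+s)^n(1+1/s)^n}\,\frac{ds}s.$$
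   Substitute $s=\tan^2(x/2)$, use (4.1), and take real parts. This gives
$$2^{n-1}\gamma'(k)=\int_0^\pi\sin^{n-1}x\;\operatorname{Re}\Big[g\big(\tfrac x2\big)\overline{g\big(\tfrac{\pi-x}2\big)}\Big]dx-\frac12\int_0^\pi\sin^nx\cos^2x\,dx.\tag{4.3}$$
   The bracket is a combination of the $e^{i\nu x}$ with $n-6\le\nu\le n$, and its coefficients are bounded independently of $n$. By [7, (5.12.6)],
$$\left|\int_0^\pi\sin^{n-1}x\;e^{i\nu x}dx\right|=\frac{\pi\,\Gamma(n)}{2^{n-1}\Gamma(\frac{n+1+\nu}2)\Gamma(\frac{n+1-\nu}2)}=O(n^32^{-n}).$$
   The last integral in (4.3) is positive and of exact order $n^{-3/2}$. Hence $\gamma'(k)<0$ for large $n$, and $\gamma(t_0)<0$ for some $t_0>k$.

   *The equation.* In Lemma 4.1 take $f(X)=\overline X$, $C=e^{-a/2}\overline V$ and $X^{-1}=e_ne_n^H+aI$, with $a>0$. Then $f(C)C=e^{L_a}$, and $\Delta\to D$ as $a\to0$. For small $a$, the flow of $L_a$ therefore satisfies $y^H\Delta^{(t_0)}y<0$. On the other hand, $\Delta^{(k)}>0$. So $\Delta^{(t)}$ is singular for some $t\in(k,t_0)$. By Proposition 2.1(2), every flow breaks down there. ∎

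## 5. The principal logarithm

An ascent logarithm may be complex even for real data. The principal logarithm, when it exists, gives a real flow for real data. It admits no bound in terms of $n$ alone.

**Example 5.1.** Let $n=2$, $f(X)=X$ and $t=k+\frac12$, where $k$ is any positive integer. Take $T=\frac12\operatorname{diag}(e^{i\alpha},e^{-i\alpha})$ with its principal logarithm. In (2.1),
$$(K_t)_{11}=(K_t)_{22}=\tfrac43(1-4^{-t}),\qquad(K_t)_{12}\to\tfrac43(1+4^{-t})\quad\text{as }\alpha\uparrow\pi.$$
For $\alpha$ near $\pi$, the number $d=(K_t)_{11}/|(K_t)_{12}|$ is less than $1$. Then $\Delta=\begin{bmatrix}1&d\\d&1\end{bmatrix}$ is positive definite, while $K_t\circ\Delta$ is singular. Apply Lemma 4.1 with $C=T^{1/2}$ and $X^{-1}=\sum_{j\ge0}C^j\Delta(C^j)^H$. This gives an equation (1.1b) whose principal flow breaks down at $t$.

Bounds do hold when the spectrum stays away from the negative axis.

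**Proposition 5.1.** *For Eqs. (1.1), the flow of the principal logarithm of $T_1$ has the following properties.*

1. *If $\sigma(T_1)$ lies in the open right half-plane, all conclusions of Theorem 3.2 hold.*
2. *If $|\arg z|<\pi-\frac\pi{2m}$ on $\sigma(T_1)$ for a positive integer $m$, there is no breakdown for $t\ge2mn-1$.*

**Proof.**

1. Let $\chi$ be the characteristic polynomial. All zeros of $R$ lie in the open right half-plane, so $\operatorname{Re}(R'/R)<0$ at every nonzero point of the imaginary axis. In particular, $\pm i$ are not maximum points on the circle. If $|z|=1$ and $\operatorname{Re}z>0$, then $R(-\bar z)>R(z)$. Hence every ascent cut starts in the open left half-plane.

   At a first contact with the imaginary axis, $\zeta'=\lambda^{-1}R(\zeta)/R'(\zeta)$ would have negative real part. This is impossible for a curve arriving from the left. So the cut avoids the right half-plane, and an ascent logarithm agrees there with the principal one.

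2. Let $\Omega$ be the closed sector of angle $\pi/m$ bisected by the negative axis. The reflections in its sides generate a group of order $2m$ with fundamental domain $\Omega$. Let $\chi$ have as zeros the $2mn$ images of the eigenvalues of $T_1$, counted with multiplicity.

   Each group element carries $R(z)$ to $R(z)$ or $\overline{R(z)}$. Therefore the continuous folding map $\mathbb C\to\Omega$ carries an ascent cut to an ascent cut inside $\Omega$. Outside $\Omega$, an associated logarithm agrees with the principal one. Apply Theorem 3.1 with $N=2mn$, and then Proposition 2.1. ∎

## 6. Concluding Remark

For Eqs. (1.1) with $A$ nonsingular, $Q>0$ and a positive definite solution, the positive times at which breakdown can always be avoided form exactly the set $\mathbb W_n$. This holds for every $f$, and one flow serves for all these times. For the plus sign with linear $f$, the set is exactly $\frac12\mathbb W_n$.

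We have not determined the optimal bound for the plus sign alone when $f$ is conjugate-linear. It lies between $(n-1)/2$ and $n-1$, and it exceeds $(n-1)/2$ for large odd $n$. The bound in Proposition 5.1(2) is not claimed to be optimal.
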